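# How Much Step-Size Expansion Does Direct Search Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang proved that direct search with sufficient decrease $c\alpha^p$ drives the gradient to zero if every success multiplies the step size by a constant $\gamma>1$. We let this factor be a bounded nondecreasing function $\gamma(\alpha)\ge1$ of the step size. Suppose that a fixed positive spanning set is polled opportunistically in a fixed order, and that $p\ge2$ (any $p>1$ for coordinate search). We show that $\nabla f(x_k)\to0$ for every initialization and every $f:\mathbb R^n\to\mathbb R$ with Lipschitz gradient and bounded level sets if and only if
$$n\le 2\qquad\text{or}\qquad\int_0^1\frac{dt}{\gamma(t)-1}<\infty .$$
When both conditions fail, coordinate search has a segment of nonstationary limit points on a $C^\infty$ function, from an open set of starting points. The case $\gamma\equiv1$ answers a question of Huang and Zhang in the negative.

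**Keywords:** derivative-free optimization, direct search, sufficient decrease, step-size expansion, gradient convergence

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and suppose that the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$
must be solved from function values alone. Direct search [4, 5, 9] tries steps of a common length along finitely many directions. It shortens the step when all trials fail, and it may lengthen the step when one succeeds. This paper determines how much lengthening is needed for the gradients to converge.

**Known convergence results.** The classical theory treats expansion as optional and gives $\liminf_k\|\nabla f(x_k)\|=0$ [9, Theorem 3.11]. The stronger conclusion
$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0\tag{1.2}$$
was known under complete polling [9, Theorem 3.14] or with line searches [10]. Huang and Zhang [7] obtained it from sufficient decrease and a constant expansion factor $\gamma>1$, and asked whether it survives when $\gamma=1$. For pattern search with simple decrease, Audet [2] had exhibited nonstationary limit points on a continuously differentiable function.

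**Related developments.** The non-convergence theory in [8] concerns random direction sets that too often lack a descent direction, whereas ours always contain one. Structural conditions on trust-region radius updates are studied in [12]. For exact coordinate minimization, limit points are stationary with two blocks [6] but need not be with three variables [11]. We find a threshold in the same dimension, although our steps involve no minimization and the number of directions is arbitrary.

**Contribution.** Between $\gamma=1$ and a constant $\gamma>1$ lie the rules whose expansion fades as the step size shrinks. We ask which of them guarantee (1.2), a question that we have not seen raised. For a bounded nondecreasing factor $\gamma(\alpha)$ and a lower bounded objective with Lipschitz gradient, we prove the following.

- If $1/(\gamma-1)$ is integrable at zero, then (1.2) holds for all direction sets with uniformly positive cosine measure. For example, $\gamma(\alpha)=1+\alpha^q$ near zero suffices when $0\le q<1$.
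- In the plane no expansion is needed, provided that the iterates are bounded and only finitely many directions are used.
- If the integral diverges and $n\ge3$, then (1.2) can fail with bounded iterates under opportunistic polling in any fixed order. We prove this for coordinate search with any exponent $p>1$, and for every finite positive spanning set when $p\ge2$.

**Organization.** Section 2 describes the algorithm, and Section 3 relates step sizes to distance traveled. Section 4 proves the characterization (Theorem 4.1). Section 5 shows that the planar exception disappears for unbounded iterates. Section 6 lists open questions.

## 2 Framework and assumptions

We study the method of [7] with a variable expansion factor.

---

**Algorithm 2.1** Direct search with a variable expansion factor

Take $x_0\in\mathbb R^n$, $\alpha_0>0$, $\theta\in(0,1)$, $c>0$, $p>1$, and a function $\gamma:(0,\infty)\to[1,\infty)$. Repeat for $k=0,1,2,\dots$

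1. Choose a direction set $\mathcal D_k$.
2. Look for $d\in\mathcal D_k$ with
$$f(x_k)-f(x_k+\alpha_kd)>c\alpha_k^p.\tag{2.1}$$
3. If there is one (a *success*), accept such a $d$ and put $x_{k+1}=x_k+\alpha_kd$, $\alpha_{k+1}=\gamma(\alpha_k)\alpha_k$. If there is none (a *failure*), put $x_{k+1}=x_k$, $\alpha_{k+1}=\theta\alpha_k$.

---

The next two assumptions are in force throughout.

**Assumption 2.1.** *Each $\mathcal D_k$ consists of finitely many unit vectors. There is $\kappa>0$ such that $\max_{d\in\mathcal D_k}d^{\mathsf T}w\ge\kappa\|w\|$ for all $k$ and all $w\in\mathbb R^n$.*

**Assumption 2.2.** *The function $\gamma$ is nondecreasing and bounded above by a constant $\bar\gamma$.*

**Definition 2.1** (Fixed polling)**.** The algorithm uses *fixed polling* if $\mathcal D_k$ is the same ordered set $\mathcal D$ for all $k$ and the first direction satisfying (2.1) is accepted. *Coordinate search* is the case $\mathcal D_k=\{\pm e_1,\dots,\pm e_n\}$.

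For a fixed finite set of unit vectors, Assumption 2.1 says that the set positively spans $\mathbb R^n$.

With the convention $1/0=\infty$, define
$$W(\alpha)=\int_0^\alpha\frac{dt}{\gamma(t)-1}.$$
Our results turn on the *integral condition*
$$W(1)<\infty.\tag{2.2}$$

**Remark 2.1.** Since $\gamma$ is monotone, there are only two possibilities. If (2.2) holds, then $\gamma>1$ everywhere, $W$ is finite everywhere, and $W(\alpha)\to0$ as $\alpha\to0$. Otherwise $W\equiv\infty$ and $\gamma(\alpha)\to1$ as $\alpha\to0$.

## 3 Preliminary results

We write $g_k=\nabla f(x_k)$ and impose the usual condition on the objective.

**Assumption 3.1.** *The function $f$ is bounded below and has an $L$-Lipschitz gradient.*

The first lemma is classical [9]. We recall its proof because our expansion factor varies.

**Lemma 3.1.** *Under Assumption 3.1, $\alpha_k\to0$ and there are infinitely many failures. At each failure,*
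$$\kappa\|g_k\|\le c\alpha_k^{p-1}+L\alpha_k/2.\tag{3.1}$$

*Proof.* The sum of $\alpha_k^p$ over the successes is finite by (2.1). After the first success, each step size is at most $\bar\gamma$ times the step size of the latest success. Hence $\alpha_k\to0$ if there are infinitely many successes. Otherwise $\alpha_k$ eventually decays geometrically. Successes never reduce $\alpha_k$, so failures occur infinitely often. At a failure, choose $d\in\mathcal D_k$ with $-g_k^{\mathsf T}d\ge\kappa\|g_k\|$. Then
$$c\alpha_k^p\ge f(x_k)-f(x_k+\alpha_kd)\ge\kappa\|g_k\|\alpha_k-L\alpha_k^2/2.\qquad\square$$

A successful step of length $\alpha$ raises the step size by $(\gamma(\alpha)-1)\alpha$. As a function of distance traveled, the step size thus follows an Euler scheme for $\alpha'=\gamma(\alpha)-1$. The next two lemmas are discrete forms of Osgood's criterion for whether a solution of this equation can leave zero.

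**Lemma 3.2.** *If (2.2) holds and iterations $k,\dots,l-1$ are successes, then $\sum_{i=k}^{l-1}\alpha_i\le\bar\gamma W(\alpha_l)$.*

*Proof.* For $t\in[\alpha_i,\alpha_{i+1}]$ we have $t/\bar\gamma\le\alpha_i$, so
$$\alpha_i=\frac{\alpha_{i+1}-\alpha_i}{\gamma(\alpha_i)-1}\le\int_{\alpha_i}^{\alpha_{i+1}}\frac{dt}{\gamma(t/\bar\gamma)-1}.$$
The sum is therefore at most $\bar\gamma W(\alpha_l/\bar\gamma)\le\bar\gamma W(\alpha_l)$. $\square$

**Lemma 3.3.** *Suppose that (2.2) fails. For all $\epsilon,\Lambda>0$, there is $\beta=\beta(\epsilon,\Lambda)\in(0,\epsilon)$ with the following property, valid for any sequence of successes and failures. If $k\le l$, $\alpha_k\le\beta$, and the successful steps among iterations $k,\dots,l-1$ have total length at most $\Lambda$, then $\alpha_l\le\epsilon$.*

*Proof.* Put $V(\alpha)=\int_\beta^\alpha(\gamma(t)-1+\beta)^{-1}dt$. Since $W(\epsilon)=\infty$, monotone convergence gives $V(\epsilon)>\Lambda$ for small $\beta$. A failure lowers $V(\alpha_i)$. A success raises it by at most
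$$\frac{(\gamma(\alpha_i)-1)\alpha_i}{\gamma(\alpha_i)-1+\beta}\le\alpha_i.$$
As $V(\alpha_k)\le0$, we obtain $V(\alpha_l)\le\Lambda<V(\epsilon)$. $\square$

## 4 Main results

Section 4.1 states the characterization. Sections 4.2 and 4.3 prove the convergence results, Sections 4.4 and 4.5 construct the counterexamples, and Section 4.6 combines them.

### 4.1 Main theorem and proof strategy

**Theorem 4.1.** *Consider Algorithm 2.1 with fixed polling, under Assumptions 2.1 and 2.2. Suppose that $p\ge2$ or that the method is coordinate search. The following are equivalent.*

(a) *The limit (1.2) holds for all $x_0$, all $\alpha_0$, and all $f$ that satisfy Assumption 3.1 and have bounded level sets $\{x:f(x)\le t\}$.*

(b) *Either $n\le2$ or (2.2) holds.*

By Lemma 3.1, the gradient can become large at a late stage only during a long run of successes. Condition (2.2) excludes such runs. Without it, the method may travel almost along a level set and never try a steep direction.

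In the plane, such a run approaches a line segment. Along it, the quotient of the function gap by the distance to that segment is almost monotone, and this prevents the gradient from growing. A third dimension allows a large derivative in a direction in which the method barely moves.

### 4.2 Sufficiency of the integral condition

Under (2.2), the step size controls the gradient at successes as well as failures. A constant $\gamma>1$ gives [7, Theorem 4.1].

**Theorem 4.2.** *Under Assumption 3.1 and (2.2), every $k$ after the first failure satisfies*
$$\|g_k\|\le\frac c\kappa\Big(\frac{\alpha_k}\theta\Big)^{p-1}+\frac{L\alpha_k}{2\kappa\theta}+L\bar\gamma W(\alpha_k).$$
*In particular, (1.2) holds.*

*Proof.* Let $m<k$ be the latest failure. Then $\theta\alpha_m=\alpha_{m+1}\le\alpha_k$, and Lemma 3.2 gives $\|x_k-x_m\|\le\bar\gamma W(\alpha_k)$. Apply (3.1) at $m$ and use $\|g_k\|\le\|g_m\|+L\|x_k-x_m\|$. The bound tends to zero because $\alpha_k\to0$. $\square$

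### 4.3 Descent along finitely many directions in the plane

The next lemma involves neither sufficient decrease nor a step-size rule. Its proof starts from crossings between two gradient levels, as in trust-region theory [3] and in [7].

**Lemma 4.1.** *Let $n\le2$, let Assumption 3.1 hold, and let $\mathcal D$ be a finite set of unit vectors. Suppose that $x_{k+1}=x_k+t_kd_k$ is a bounded sequence with $d_k\in\mathcal D$, $0<t_k\to0$, and $f(x_{k+1})<f(x_k)$. Then $\|g_k\|$ converges.*

*Proof.* Let $f^*=\lim_kf(x_k)$, so that $f(x_k)>f^*$ for all $k$. Suppose that
$$\liminf_k\|g_k\|<a<b<\limsup_k\|g_k\|.$$
Since $g_{k+1}-g_k\to0$, there are index intervals $[m_j,n_j]$, with $m_j\to\infty$, on which $\|g_k\|\ge a$ and for which $\|g_{m_j}\|\to a$ and $\|g_{n_j}\|\to b$. Call them crossings. After passing to a subsequence, $x_{m_j}\to A$ and $x_{n_j}\to B$. Then $A\ne B$.

*Step 1: the crossings are asymptotically straight.* Because $n\le2$ and $\mathcal D$ is finite, there is $\delta\in(0,a)$ such that no vector $g$ with $\|g\|\ge a$ satisfies $|g^{\mathsf T}d|\le2\delta$ for two linearly independent members $d$ of $\mathcal D$. Call step $k$ *steep* if $|g_k^{\mathsf T}d_k|>\delta$, and *flat* otherwise.

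A steep step with $Lt_k\le\delta$ changes $f$ by at least $\delta t_k/2$. The steep steps therefore have finite total length. Their total length $\tau_j$ within crossing $j$ tends to zero. As $A\neq B$, all late crossings contain flat steps. This is impossible if $n=1$, so let $n=2$.

Suppose that $k<l$ are flat steps of crossing $j$ with only steep steps between them. For large $j$,
$$\|g_l-g_k\|\le L(t_k+\tau_j)\le\delta.$$
Hence $|g_k^{\mathsf T}d_l|\le2\delta$, and $d_l=\pm d_k$. All flat steps of a late crossing are thus parallel to one line. After passing to a further subsequence, this line is independent of $j$, and $B-A$ is parallel to it.

Choose orthonormal coordinates $(u,y)$ with $A=(0,0)$ and $B=(\ell,0)$, where $\ell>0$. Flat steps preserve $y$, so the maximum of $|y_k|$ over crossing $j$ tends to zero. Since $t_k\to0$, each point of $[A,B]$ is a limit of iterates from the crossings. Therefore $f=f^*$, $\partial_uf=0$, and $\|\nabla f\|\ge a$ on $[A,B]$. Reversing the $y$-axis if necessary, we have $\partial_yf=\|\nabla f\|$ on this segment.

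*Step 2: an almost monotone quotient.* The function
$$q(u,y)=\int_0^1\partial_yf(u,sy)\,ds$$
is $L$-Lipschitz, and
$$f(u,y)-f^*=y\,q(u,y),\qquad q(u,0)=\|\nabla f(u,0)\|\qquad(0\le u\le\ell).\tag{4.1}$$
Since $q(0,0)=a<b=q(\ell,0)$, we can fix $0<u'<u''<\ell$ with $q(u',0)<q(u'',0)$.

In a late crossing, let $n_j'$ be the first index with $u_k\ge u''$, and let $m_j'$ be the last earlier index with $u_k\le u'$. For large $j$, all iterates in $[m_j',n_j']$ satisfy $0\le u_k\le\ell$ and $q(x_k)>0$. By (4.1), they also satisfy $y_k>0$.

A flat step in this interval preserves $y$ and lowers $f$, so it lowers $q$. The steep steps raise $q$ by at most $L\tau_j$ in total. Thus $q(x_{n_j'})\le q(x_{m_j'})+L\tau_j$. In the limit, $q(u'',0)\le q(u',0)$, a contradiction. $\square$

**Theorem 4.3.** *Let $n\le2$ and let Assumption 3.1 hold. If $\bigcup_k\mathcal D_k$ is finite and the iterates of Algorithm 2.1 are bounded, then (1.2) holds, whether or not (2.2) does.*

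*Proof.* The sequence $\|g_k\|$ converges. This is clear if there are finitely many successes, and otherwise it follows from Lemma 4.1 after deleting repeated iterates. By Lemma 3.1, the limit is zero. $\square$

### 4.4 A smooth counterexample for coordinate search

**Theorem 4.4.** *Let $n\ge3$ and suppose that (2.2) fails. Consider coordinate search in which one designated direction is accepted only when no other direction satisfies (2.1). There is $f\in C^\infty(\mathbb R^n)$, satisfying Assumption 3.1 and having bounded level sets, with the following property. For every $\alpha_0>0$, there is a nonempty open set of starting points from which the iterates accumulate at every point of a segment on which $\|\nabla f\|=1$.*

Under fixed polling, the designated direction is the last one. By permuting and reflecting coordinates, we take it to be $-e_n$. Write $x=(u,y,z)$ with $z\in\mathbb R^{n-2}$, and let $x^{(i)}$ denote the $i$th coordinate of $x$.

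We build a function of $(u,y)$ that makes $u$ sweep back and forth as $y\downarrow0$. Like the Mexican hat in [1], it is infinitely flat on the limit set. Between sweeps, a nearly level band forces the step size down. Lemma 3.3 then keeps the steps so short that $-e_n$ is never accepted in the middle of a sweep, where we place a steep slope in that direction.

**The profile of one sweep.** There is a smooth function $h$ on $\mathbb R\times[0,10]$, with bounded derivatives of every order, such that

- $h(\xi,s)=s$ for $s\notin(2,8)$;
- $\partial_\xi h\ge0$, $\partial_sh\ge0$, and $\nabla h\ne0$ everywhere;
- $\partial_\xi h=0$ for $\xi\ge3$, and $\partial_sh=0$ for $\xi\le2$, $4\le s\le6$.

To obtain it, take
$$h(\xi,s)=\lambda(s)+\eta\,\mu(s)\,[\sigma_1(\xi)+s\,\sigma_2(\xi)],$$
where all four functions are smooth with bounded derivatives. We require $\lambda(s)=s$ outside $(2,8)$, $\lambda'=0$ on $[4,6]$, and $\lambda'>0$ elsewhere. The cutoff $\mu\ge0$ vanishes outside $(2,8)$ and equals $1$ on $[3,7]$. The functions $\sigma_1,\sigma_2:\mathbb R\to[0,1]$ are nondecreasing and equal $1$ on $[3,\infty)$, with $\sigma_1'>0$ on $(-\infty,3)$ and $\sigma_2=0$ on $(-\infty,2]$.

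For small $\eta>0$, we have $\partial_sh>0$ when $s\notin[3,7]$. When $s\in[3,7]$, the derivative $\partial_sh=\lambda'+\eta\sigma_2$ is nonnegative, and it is positive for $\xi\ge3$, while $\partial_\xi h>0$ for $\xi<3$. The remaining properties are immediate.

**The objective.** For $y>0$, put $v=1/y$. *Stage $j$*, for $j\ge0$, is the strip $10j\le v\le10j+10$, with local coordinates
$$\xi=(-1)^ju,\qquad s=v-10j.$$
On stage $j$, set $H(u,v)=10j+h(\xi,s)$. These pieces join smoothly.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $M=\max|\chi'|$. For numbers $\delta_j\in(0,1]$ chosen below, define
$$\Phi(t)=\int_t^\infty e^{-w}\Big[1-\sum_{j\ge1}(1-\delta_j)\chi(w-10j)\Big]dw\qquad(t\ge0).\tag{4.2}$$
Let $F(u,y)=\Phi(H(u,1/y))$ for $y>0$, and $F(u,y)=0$ for $y\le0$. Each derivative of $\Phi$ is $O(e^{-t})$, and $H\ge v-10$. Each derivative of $F$ is therefore bounded on $\{y>0\}$ by a polynomial in $v$ times $e^{-v}$. Hence $F$ is $C^\infty$, and its derivatives are bounded and vanish at $y=0$. It has the following properties on stage $j\geq1$.

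- **(F1)** $F$ is nonincreasing in $\xi$, and $\nabla F\ne0$. Also, $F$ is nondecreasing in $y$ on all of $\mathbb R^2$.
- **(F2)** $\partial_uF=0$ if $s\le2$ or $\xi\ge3$, and $\partial_yF=0$ if $\xi\le2$ and $4\le s\le6$.
- **(F3)** On the band $|v-10j|\le1/2$, we have $\partial_yF=\delta_jv^2e^{-v}\le\delta_j$.
- **(F4)** For $1\le s\le9$, $\nabla F$ does not depend on $\delta_1,\delta_2,\dots$, because $\Phi'(H)=-e^{-H}$ there.

Let $\psi\ge0$ be smooth, zero on $[-5,5]$, and equal to $t^2$ for large $|t|$. Define
$$f(x)=F(u,y)+\chi(u)\tanh x^{(n)}+\|z\|^2+\psi(u)+\psi(y).\tag{4.3}$$
This function is smooth and coercive, and its Hessian is bounded.

**The constants.** For $j\ge1$, choose $\epsilon_j\in(0,1/j]$ so small that the following hold at points of stage $j$.

- **(E1)** Changing $y$ by at most $\epsilon_j$ keeps $0<y<1$ and changes $v$ by at most $1/4$.
- **(E2)** If $|u|\le1$, $2\le s\le5$, $\|z\|\le\epsilon_j$, and the step size is at most $\epsilon_j$, then one of $\pm e_1,\pm e_2$ satisfies (2.1).

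To justify (E2), let $\nu_j>0$ be the minimum of $\|\nabla F\|_\infty$ on that rectangle. For small $\alpha$, one of the four steps lowers $F$ by at least $\nu_j\alpha/2$. The other terms of (4.3) change by at most $M\epsilon_j\alpha$. It remains to require $M\epsilon_j+c\epsilon_j^{p-1}<\nu_j/2$. By (F4), this choice does not depend on the numbers $\delta_i$.

Put $\beta_j=\beta(\epsilon_j,10)$ and $r(\alpha)=\sqrt n\,[\alpha/\theta+c(\alpha/\theta)^{p-1}]$. Choose $a_j\in(0,\beta_j]$ with
$$2r(a_j)\le\beta_j/\bar\gamma,\qquad Mr(a_j)\le c(\beta_j/\bar\gamma)^{p-1},\tag{4.4}$$
and finally set $\delta_j=\min\{1,\,c(a_j/\bar\gamma)^{p-1}\}$.

Say that iteration $k$ is *ready for stage $j$* if, in the coordinates of that stage,
$$0\le s_k\le1/4,\qquad-4\le\xi_k\le-2,\qquad\alpha_k\le a_j,\qquad\|z_k\|\le r(\alpha_k).$$

**Lemma 4.2.** *If iteration $k$ is ready for stage $j\ge1$, then some iteration $l>k$ is ready for stage $j+1$. For $k\le i\le l$, we have $\alpha_i\le\epsilon_j$, $\|z_i\|\le\epsilon_j$, and $0<y_i\le1/(10j)$.*

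*Proof.* Let $l\le\infty$ be the first index after $k$ with $s_l\ge10$. We prove by induction that, for finite $i\in[k,l]$,

- **(I1)** $s_i\ge0$ and $|\xi_i|\le4$, with $\xi_i\le-2$ if $s_i\le2$ and $\xi_i\ge2$ if $s_i\ge5$;
- **(I2)** $\|z_i\|\le\min\{r(\alpha_i),r(a_j)\}$;
- **(I3)** $\alpha_i\le\epsilon_j$.

These hold at $k$. Assume them up to $i<l$, and note that $r(a_j)\le\epsilon_j$. The terms involving $\psi$ vanish at $x_i$ and at all its trial points. If $|u_i|<1$, then $2<s_i<5$. By (E2), the iteration is then a success and the accepted direction is not $-e_n$. We examine the possible outcomes.

*A failure.* Here $|u_i|\ge1$, so $f$ depends on $z$ only through $\|z\|^2$. Each coordinate $w$ of $z_i$ satisfies $2|w|\alpha_i-\alpha_i^2\le c\alpha_i^p$. Hence $\|z_i\|\le r(\theta\alpha_i)=r(\alpha_{i+1})$.

*A step in $z$.* Either $\chi(u_i)=0$ or the direction is not $-e_n$. In both cases the second term of (4.3) does not decrease. Thus $\|z_{i+1}\|<\|z_i\|$, and $\alpha_i\le2\|z_i\|\le\beta_j/\bar\gamma$.

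*A step in $y$.* By (F1), it increases $s$. By (E1) and (F2), it cannot pass from $s<5$ to $s\ge5$ while $\xi_i\le2$.

*A step in $u$ from $|\xi_i|\ge2$.* The factor $\chi(u)$ vanishes at both ends, so the step lowers $F$. By (F1) and (F2), it increases $\xi$ and requires $s_i>2$ and $\xi_i<3$.

*A step in $u$ from $|\xi_i|<2$.* Here $2<s_i<5$ and $|\xi_{i+1}|<3$. If the step decreases $\xi$, it does not lower $F$. Then $c\alpha_i^p<M\|z_i\|\alpha_i$, and (4.4) gives $\alpha_i\le\beta_j/\bar\gamma$.

In every case, (I1) and (I2) hold at $i+1$. For (I3), call a step *exceptional* if it changes $z$ or decreases $\xi$. We have shown that the step size after an exceptional step is at most $\beta_j$, as is $\alpha_k$. Since the latest exceptional step, or since $k$ if there has been none, $\xi$ has moved monotonically within $[-4,4]$ and $y$ within $(0,1)$. The distance traveled is thus at most $9$. Lemma 3.3 gives $\alpha_{i+1}\le\epsilon_j$, which completes the induction.

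If $l=\infty$, then $(u_i,y_i)$ stays in a compact subset of $\{y>0\}$. At every failure $|u_i|\ge1$, so $\|g_i\|\ge\|\nabla F(u_i,y_i)\|$ is bounded away from zero. This contradicts Lemma 3.1. Hence $l<\infty$.

Step $l-1$ is a step in $y$, and by (E1) it lies in the band $|v-10(j+1)|\le1/4$. Property (F3) gives $c\alpha_{l-1}^{p-1}<\delta_{j+1}$, so $\alpha_l\le a_{j+1}$. Moreover, $2\le\xi_l\le4$ and $\|z_l\|\le r(\alpha_l)$. The coordinate $\xi$ changes sign in the next stage, so iteration $l$ is ready for it. $\square$

*Proof of Theorem 4.4.* Fix $j\ge1$ so large that $e^{-10j}\le c\,[4(10j+1)^2]^{-p}$. Let $k\ge0$ be the first index with $\theta^k\alpha_0\le a_j$. Take any $x_0$ in the open subset of stage $j$ given by
$$0<s_0<1/4,\qquad-4<\xi_0<-2,\qquad\|z_0\|<\min\{c,\ a_j/2,\ r(\theta^k\alpha_0)\}.$$
Every trial step from $x_0$ of length $\alpha>a_j$ fails, for the following reasons.

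- A step in $z$ would need $\alpha<2\|z_0\|$.
- A step in $u$ leaves $F$ unchanged. It can lower $f$ only if $\alpha>1$, and then by at most $\|z_0\|<c$.
- A step that increases $y$ does not lower $f$.
- A step that decreases $y$ within the band of (F3) would need $c\alpha^{p-1}<\delta_j$. One that leaves the band has $\alpha\ge[4(10j+1)^2]^{-1}$ and lowers $f$ by at most $F(u_0,y_0)\le e^{-10j}\le c\alpha^p$.

Thus iteration $k$ is ready for stage $j$, and Lemma 4.2 applies to all subsequent stages. It shows that $y_i\to0$ and $z_i\to0$, while $u_i$ crosses $[-2,2]$ infinitely often with vanishing steps. Every point $(u,0,0)$ with $|u|\le1/2$ is therefore a limit point, and $\nabla f(u,0,0)=e_n$ there. $\square$

### 4.5 A counterexample for arbitrary direction sets

For a general direction set, we prescribe the trajectory first and fit the objective to it. We use two facts about a nonempty compact set $X\subset\mathbb R^n$ [13, Chapter VI, Theorems 2 and 4].

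1. If $F:X\to\mathbb R$ satisfies $|F(x)-F(x')|\le C\|x-x'\|^2$, then Whitney's theorem extends $F$ to $\mathbb R^n$ with a Lipschitz gradient that vanishes on $X$.
2. There is a regularized distance $\Delta$, comparable to $\operatorname{dist}(\cdot,X)$ and smooth off $X$, for which $\nabla\Delta$ and $\Delta\,\nabla^2\Delta$ are bounded off $X$. Consequently, $\Delta^2$ has a Lipschitz gradient that vanishes on $X$.

**Theorem 4.5.** *Let $n\ge3$ and $p\ge2$, and suppose that (2.2) fails. For fixed polling with any ordered set $\mathcal D$ satisfying Assumption 2.1, there are $x_0$, $\alpha_0$, and a function $f$ satisfying Assumption 3.1 with bounded level sets, such that the iterates have a nonstationary limit point.*

*Proof.* Rotate so that the first direction of $\mathcal D$ is $e_1$. Fix $\sigma>0$ with $(1+\sigma)^2(\theta+2\sigma)\le1$. Also take $\sigma$ smaller than every nonzero distance from a member of $\mathcal D$ to a line spanned by one member or to a convex cone generated by two members.

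*Step 1: a polygonal spiral.* We construct a bounded path with edges $E_i=[P_i,P_{i+1}]$, $i\ge0$, where $P_{i+1}=P_i+\ell_id_i$, $\ell_i>0$, and $d_i\in\mathcal D$, such that:

- **(P1)** $d_i$ and $d_{i+1}$ are linearly independent, and their cone contains no other member of $\mathcal D$;
- **(P2)** $R_i:=\operatorname{dist}(E_i,\bigcup_{l\ge i+2}E_l)>0$;
- **(P3)** for each $j\ge1$, one edge has direction $e_1$, passes through $2^{-j}e_2$, and has both endpoints outside the ball $\mathcal B(0,2)$; no other edge meets this ball.

Start from the segments $S_j=\{te_1+2^{-j}e_2:|t|\le4\}$ and the arcs
$$C_j=\{4\cos\phi\;e_1+2^{-j-\phi/\pi}e_2+4\sin\phi\;e_3:0\le\phi\le\pi\}.$$
The arc $C_j$ joins the right end of $S_j$ to the left end of $S_{j+1}$. It has positive distance from the union of all other arcs and segments. We can thus choose pairwise disjoint open neighborhoods $U_j$ of $C_j$, of radius at most $2^{-j-3}$, such that $U_j$ meets $S_j$ only where $t>3$, meets $S_{j+1}$ only where $t<-3$, and meets no other segment.

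Every vector $w$ is a nonnegative combination of $\mathcal D$ with coefficient sum $O(\|w\|)$. A fine subdivision therefore replaces $C_j$ by a polygonal path in $U_j$ with directions in $\mathcal D$. Keep the part from its last point on $S_j$ to its next point on $S_{j+1}$, erase its loops, and trim the segments accordingly. The resulting infinite path is simple.

Merge consecutive edges with equal directions. Then round each corner by very short edges along the members of $\mathcal D$ lying strictly between its two directions, taken in angular order. This gives (P1) and (P3) and keeps the path simple. Each turn has finitely many edges, and the second coordinate is positive along the path and tends to zero. Hence (P2) holds as well.

*Step 2: the trajectory.* Choose positive numbers $\epsilon_i$ with $\epsilon_0\le1/8$ and $\gamma(\epsilon_0)\le1+\sigma$, decreasing so fast that
$$\epsilon_{i+1}\le\frac{\epsilon_i}2,\qquad8\epsilon_i\le\min\{R_i,R_{i+1},\ell_{i+1}\},\qquad2c\sum_{l\ge i}(\ell_l+1)\epsilon_l\le R_i^2.\tag{4.5}$$
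Also require $2\epsilon_i\le8^{-j-1}$ if $E_i$ passes through $2^{-j}e_2$. Put $\beta_i=\beta(\epsilon_i,\ell_i+1)$ and $\alpha_0=\beta_0$.

We prescribe the outcomes in phases. Phase $i$ consists of failures until the step size is at most $\beta_i$, followed by successes along $d_i$ until their total length first reaches or exceeds $\ell_i$. By Lemma 3.3, these successful steps and the step size following them are at most $\epsilon_i$. The phase therefore covers a length $\ell_i+o_i$ with $0\le o_i\le\epsilon_i$.

Set $x_0=P_0-\sum_io_id_i$. Phase $i$ then starts at $P_i-\sum_{l\ge i}o_ld_l$, and it traces a segment $\tilde E_i$ whose endpoints are within $2\epsilon_i$ of those of $E_i$. In particular,
$$\operatorname{dist}\Big(\tilde E_i,\bigcup_{l\ge i+2}\tilde E_l\Big)\ge R_i/2.\tag{4.6}$$

*Step 3: an objective with this trajectory.* Let $X$ be the closure of the set of prescribed iterates. Put $F(x_0)=0$ and, at each success,
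$$F(x_{k+1})=F(x_k)-(1+\sigma)c\alpha_k^p.$$
Since $p\ge2$, (4.5) bounds the total decrease from phase $i$ onward by $R_i^2$. Put $F=\lim_kF(x_k)$ at the remaining points of $X$. Then
$$|F(x)-F(x')|\le C\|x-x'\|^2\qquad(x,x'\in X)\tag{4.7}$$
for some $C$. Indeed, for iterates on the same or adjacent edges, the difference is at most $2c$ times the squared path length between them. That length is $O(\|x-x'\|)$ by (P1) and the finiteness of $\mathcal D$. For other pairs, use (4.6) and the bound $R_i^2$.

Extend $F$ by Whitney's theorem, and let $G=F+K\Delta^2$. For large $K$,
$$G(x)\ge F(x')+4C\sigma^{-2}\|x-x'\|^2\tag{4.8}$$
whenever $x'$ is a point of $X$ nearest to $x$. Thus $G$ is coercive, and its gradient is Lipschitz and vanishes on $X$.

Each prescribed step satisfies (2.1) for $G$. We show that no other trial point $x=x_k+\alpha d$ does, where $\alpha=\alpha_k$ and $k$ belongs to phase $i$. Let $x'$ be a point of $X$ nearest to $x$, so that $\|x'-x_k\|\le2\alpha$. If $F(x')\ge F(x_k)$ or $\|x-x'\|\ge\sigma\alpha$, then (4.7) and (4.8) give $G(x)\ge G(x_k)$.

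Otherwise, (4.5) and (4.6) show that $x'$ is a later iterate on $\tilde E_i\cup\tilde E_{i+1}$. Write
$$x'-x_k=td_i+t'd_{i+1},\qquad t,t'\ge0.$$
At a prescribed success, $t\ge\alpha$. At a prescribed failure, $x_k$ is the start of $\tilde E_i$ and $2\alpha<\ell_i$, so either $t'=0$ or $t\geq\ell_i>\alpha$.

If $d\notin\{d_i,d_{i+1}\}$, then (P1) gives $\|x-x'\|\ge\sigma\alpha$. If $d=d_{i+1}$, the same bound follows because $t'=0$ or $t\ge\alpha$. Hence $d=d_i$, and iteration $k$ is a prescribed failure. Phase $0$ has no failures, so $i\ge1$ and $x_k\in\tilde E_{i-1}$. Since $2\alpha\le R_{i-1}/4$, (4.6) gives $x'\in\tilde E_i$.

The distance from $x_k$ to $x'$ is at most $(1+\sigma)\alpha$. The first step along $\tilde E_i$ is at most $\theta\alpha$, and each step raises the step size by at most $\sigma$ times its length. All steps up to $x'$ are thus at most $(\theta+2\sigma)\alpha$. Consequently,
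$$G(x_k)-G(x)\le F(x_k)-F(x')\le(1+\sigma)^2(\theta+2\sigma)^{p-1}c\alpha^p\le c\alpha^p.$$
The algorithm applied to $G$ therefore follows the prescribed trajectory.

*Step 4: an undetected slope.* The $j$th edge in (P3) has moved to a line $\mathbb Re_1+w_j$ with $\|w_j-2^{-j}e_2\|\le8^{-j-1}$. With $\chi$ as in Section 4.4, define
$$\varphi(t)=\sum_{j\ge1}w_j^{(3)}\chi\big(2^{j+3}(t-2^{-j})\big),\qquad f(x)=G(x)+\chi(\|x\|)\big[x^{(3)}-\varphi(x^{(2)})\big].$$
The summands of $\varphi$ have disjoint supports and $C^2$ norms $O(2^{-j})$. Hence $f-G$ is a compactly supported $C^2$ function. It vanishes on all the lines $\mathbb Re_1+w_j$, because $\varphi(w_j^{(2)})=w_j^{(3)}$.

If $\|x_k\|\ge3/2$, then $f=G$ at $x_k$ and at all its trial points. If $\|x_k\|<3/2$, then by (P3) the prescribed step is a success along $e_1$ on one of these lines. This direction is polled first, and $f=G$ at both ends of the step. Thus $f$ produces the same trajectory as $G$. The origin is a limit point and $\nabla G(0)=0$, so $\partial_3f(0)=1$. $\square$

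### 4.6 Proof of Theorem 4.1

*Proof.* Bounded level sets make the iterates bounded. Hence (b) implies (a), by Theorem 4.2 if (2.2) holds and by Theorem 4.3 if $n\le2$. If (b) fails, then Theorem 4.4 refutes (a) for coordinate search, and Theorem 4.5 refutes it when $p\ge2$. $\square$

## 5 Extension to unbounded iterates

The assumptions of [7] do not include bounded level sets. In that generality, the integral condition is necessary in the plane too.

**Theorem 5.1.** *Let $n\ge2$ and let Assumption 2.2 hold. Then (1.2) holds for every run of Algorithm 2.1 satisfying Assumptions 2.1 and 3.1 if and only if (2.2) holds.*

*Proof.* By Theorems 4.2 and 4.4, only necessity for $n=2$ remains. Suppose that (2.2) fails. Choose $\epsilon_j\in(0,1/4]$ with $c\epsilon_j^{p-1}<e^{-10j-7}$, and put
$$\beta_j=\beta(\epsilon_j,11),\qquad\delta_j=\min\{1,\,c(\beta_j/\bar\gamma)^{p-1}\}.$$
Define $\Phi$ by (4.2), and extend it smoothly to $\mathbb R$ so that $\Phi$ and $\Phi''$ are bounded. The function
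$$f(u,z)=\Phi(u)+\sum_{j\ge1}\chi(u-10j-5)\tanh z+z^2$$
satisfies Assumption 3.1. Run coordinate search with $-e_2$ polled last, from $x_0=(10,0)$ and $\alpha_0=\beta_1$.

Suppose that an iterate has $z=0$, $10j\le u\le10j+1/4$, and step size at most $\beta_j$. We follow the method until $u\geq10j+10$. On the axis, neither $-e_1$ nor $e_2$ lowers $f$. The direction $-e_2$ can lower $f$ only where $|u-10j-5|<1$. There, $e_1$ succeeds for every step size at most $\epsilon_j$. By induction and Lemma 3.3, only steps along $e_1$ are accepted, and their lengths stay at most $\epsilon_j$.

The value $u=10j+10$ is eventually reached or passed, by Lemma 3.1 and $\Phi'<0$. The step that does so lies where $|\Phi'|\le\delta_{j+1}$, so the next step size is at most $\beta_{j+1}$. The argument therefore repeats for every $j$. In each repetition, some iterate has $|u-10j-5|\le1/2$, and $\partial_zf=1$ at that iterate. $\square$

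## 6 Concluding remarks

Expansion yields gradient convergence by keeping every late iterate close to the latest failure. For bounded nondecreasing expansion factors, condition (2.2) describes exactly how much is required. A factor equal to $1+\alpha\log^2(1/\alpha)$ near zero suffices, whereas $1+\alpha\log(1/\alpha)$, $1+\alpha$, and $1$ do not. Bounded planar runs with finitely many directions are an exception, for the geometric reason in Lemma 4.1.

Two questions remain.

- Does Theorem 4.5 hold for $1<p<2$? Its proof uses $p\ge2$ in (4.7), so in this range we have the characterization only for coordinate search.
- The objective in Theorem 4.4 relies on an infinitely flat function. For which exponents $p$, if any, can coordinate search without expansion have bounded iterates and a nonstationary limit point on a polynomial?
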